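\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[letterpaper,margin=2.6cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{ass}[defn]{Assumption}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{thrm}[defn]{Theorem}
\newtheorem{cor}[defn]{Corollary}
\newtheorem{ex}[defn]{Example}
\newtheorem{remark}[defn]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathscr{M}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\LL}{\mathscr{L}}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\pt}{/\!/}
\newcommand{\eps}{\varepsilon}

\title{\Large\bf Sharp Curvature and Moment Conditions for\\ Intrinsic Filtering Equations on Cartan--Hadamard Manifolds}
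\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Intrinsic conditional expectation on a smooth Cartan--Hadamard manifold need not be a semimartingale. Its worst-case roughness is determined for diffusion signals with bounded, possibly vanishing, coefficients, observed through a bounded sensor in independent white noise. Suppose that the curvature tensor is uniformly $C^\alpha$, $0\le\alpha<2$, and that the signal has a finite moment of order $q\ge1$. Put $\beta=\min\{1,\alpha,\alpha q/2\}$. The intrinsic conditional expectation is then a local martingale plus a process of finite $p$-variation for every $p>2/(1+\beta)$. If $\beta=1$, it solves an explicit filtering equation. If $\beta<1$, the exponent is attained in every dimension $n\ge2$ by a static signal with a smooth density, for which no filtering equation exists. For square-integrable signals the threshold is therefore Lipschitz curvature, and below it no rate of tail decay restores the equation.
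\end{abstract}

\noindent{\itshape Keywords:} Intrinsic Conditional Expectation, Barycenter, Stochastic Filtering, Semimartingale, $p$-Variation, Cartan--Hadamard Manifold.

\noindent{\bf Mathematics Subject Classification (2020):} 60G35, 60D05, 60G17, 58J65, 53C20.

\section{Introduction}
Many unobserved quantities, such as the covariance matrix of a portfolio, take values in a space of non-positive curvature. In \cite{Duncan,NgCaines}, filtering problems on manifolds are solved for Euclidean conditional expectations of functions of the signal. In \cite{Darling}, an intrinsic recursive filter is built from small-noise expansions. In \cite{Sturm02,Sturm03}, barycenters and conditional expectations are developed on non-positively curved metric spaces. In \cite{KH}, Kratsios and Hyndman describe the intrinsic conditional expectation of a square-integrable signal on an arbitrary Cartan--Hadamard manifold as a limit of smooth transformations of Euclidean conditional expectations. They apply It\^o's formula before the limit and obtain asymptotic filtering equations for a model posed in moving tangent spaces.

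The natural improvement of \cite{KH} would be an exact filtering equation, valid for square-integrable signals on every Cartan--Hadamard manifold. Any such equation makes the intrinsic conditional expectation a semimartingale. This is plausible, since the estimate minimizes an average of smooth and uniformly convex functions. The closest positive result is that of Arnaudon and Li \cite{AL}. They show that the barycenter of a \emph{compactly supported} measure carried by a stochastic flow is a semimartingale, and they find its equation.

This paper shows that the improvement is impossible and determines what holds in its place. For the bounded-coefficient models of Assumption~\ref{ass:model}, with uniformly $C^\alpha$ curvature, $0\le\alpha<2$, and a moment of order $q\ge1$, the worst-case variation exponent of the drift is exactly
\begin{equation}\label{eq:beta}
\frac{2}{1+\beta},\qquad\text{where}\quad \beta\triangleq\min\Big\{1,\ \alpha,\ \frac{\alpha q}{2}\Big\}.
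\end{equation}
A filtering equation exists throughout this class if and only if $\alpha\ge1$ and $\alpha q\ge2$. In the extremal examples the signal is static, the metric, the density and the sensor are $C^\infty$, and the estimate never leaves a flat ball. All of the roughness is transmitted from infinity by the tails of the conditional law. To the author's knowledge, neither this failure of the semimartingale property nor the exponent \eqref{eq:beta} has appeared before.

Several ingredients have precedents. In \cite{CJPS}, the functions which map real Brownian motion to a semimartingale are shown to be the differences of convex functions. In \cite{PB}, a conditional \emph{median} on the line is shown not to be a semimartingale; there the loss function is itself non-smooth. Martingales perturbed by processes of finite $p$-variation are studied in \cite{Bertoin}, and the decomposition used here comes from the stochastic sewing lemma of \cite{Le}. On the geometric side, \cite{BBB} shows that curvature with uncontrolled derivatives can make horocycle foliations irregular. Positive regularity results for horocycles on non-positively curved surfaces are proved in \cite{GW}. The estimate below for $\alpha>1$ uses a H\"older version of Glaeser's inequality \cite{Glaeser}, which says that a function of one sign has a small derivative where it is small.

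Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:geom} contains two geometric results: a modulus of continuity for the Hessian of the squared distance, and a construction of surfaces with a prescribed distance function. Section~\ref{sec:main} states the main result, Theorem~\ref{thm:main}, and the filtering equation. Section~\ref{sec:ex} describes the extremal signals, and Section~\ref{sec:sum} concludes. Proofs are collected in the appendix.

\section{Preliminaries and Notation}\label{sec:prelim}
Throughout, $(\M,g)$ is a $C^\infty$ Cartan--Hadamard manifold of dimension $n$. That is, it is complete, simply connected and of non-positive sectional curvature. Its distance is $d$, its curvature tensor is $R$, parallel transport is $\pt$, and $o$ is a base point. On a surface, $K$ is the Gauss curvature. The Euclidean metric is $g_E$. The letters $C,c$ denote positive constants which may change from line to line.

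Put $\rho(z,x)\triangleq\frac12d(z,x)^2$. The following facts are standard. The function $\rho$ is smooth, $\nabla_z\rho=-\Log_zx$ and $\nabla_z^2\rho\ge g$. The map $\Log_z$ is $1$-Lipschitz. The distance between two geodesics and the norm of a Jacobi field are convex functions of the parameter.

If a probability measure $\mu$ has a finite first moment, then
\[
F_\mu(z)\triangleq\int\big(\rho(z,x)-\rho(o,x)\big)\,\mu(dx)
\]
has a unique minimizer $\operatorname{bar}(\mu)$, called its barycenter (see \cite{Sturm03}). Uniform convexity gives
\begin{equation}\label{eq:convex}
d(z,\operatorname{bar}(\mu))\le|\nabla F_\mu(z)|,\qquad \nabla F_\mu(z)=-\int\Log_zx\,\mu(dx).
\end{equation}

Processes are defined on a stochastic base $(\Omega,\F,(\F_t),\mathbb P)$ satisfying the usual conditions. The norm of $L^k(\mathbb P)$ is $\|\cdot\|_k$. The $p$-variation of a path $A$ on an interval is $\sup\sum_i|A_{t_{i+1}}-A_{t_i}|^p$, the supremum being over all partitions.

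\section{The Geometry of Distant Mass}\label{sec:geom}
The squared distance is smooth, but its derivatives at $z$ may grow quickly as $x$ recedes. Their growth depends on how uniformly regular the curvature is.

\begin{defn}[Uniformly $C^\alpha$ Curvature]
A tensor field $S$ is uniformly $\gamma$-H\"older if $|S_y-\pt S_x|\le C\ell^\gamma$ along every curve of length $\ell$ from $x$ to $y$. The curvature of $\M$ is uniformly $C^\alpha$ if $R$ is bounded and, in addition,
\begin{enumerate}[(i)]
\item for $0<\alpha\le1$, $R$ is uniformly $\alpha$-H\"older;
\item for $1<\alpha<2$, $\nabla R$ is bounded and uniformly $(\alpha-1)$-H\"older.
\end{enumerate}
\end{defn}
Thus $\alpha=0$ means that $R$ is bounded, and $\alpha=1$ means that $R$ and $\nabla R$ are bounded.

\begin{ex}\label{ex:mark}
The Markowitz space of \cite{KH} is the product of a Euclidean space with the symmetric space of positive-definite matrices, so $\nabla R=0$. Its curvature is uniformly $C^\alpha$ for every $\alpha<2$. The same holds for the universal cover of a closed manifold of non-positive curvature.
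\end{ex}

\begin{prop}[Modulus of the Hessian]\label{prop:hess}
Let the curvature be uniformly $C^\alpha$, $0\le\alpha<2$, let $q\ge1$, and define $\beta$ by \eqref{eq:beta}. The Hessian of $\rho$ on $\M\times\M$ satisfies
\begin{equation}\label{eq:hess0}
|\nabla^2\rho(z,x)|\le C\big(1+d(z,x)\big).
\end{equation}
If $(z_0,x_0)$ and $(z_1,x_1)$ are at distance $\delta$ in $\M\times\M$, and $D\triangleq2+d(z_0,x_0)+d(z_1,x_1)$, then
\begin{equation}\label{eq:hess1}
\big|\nabla^2\rho(z_1,x_1)-\pt\,\nabla^2\rho(z_0,x_0)\big|\le CD^q\delta^\beta,
\end{equation}
where the transport is along the connecting geodesic.
\end{prop}
\begin{proof}See Appendix~\ref{app:hess}.\end{proof}

In the opposite direction, a long and weakly curved sector acts as a lens. It changes the squared distance to a remote point by an exactly prescribed convex function.

\begin{prop}[Lenses]\label{prop:lens}
There is an absolute constant $C_0$ with the following property. Let $x=L(\cos\phi_0,\sin\phi_0)$, with $L\ge C_0$ and $\pi/4\le\phi_0\le\pi/3$. Let $\eta\in C^\infty(\R)$ satisfy
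\[
\eta(0)=\eta'(0)=0,\qquad0\le\eta''\le\tfrac1{12},\qquad\eta''=0\text{ outside }[-2,2].
\]
Then $\R^2$ carries a Cartan--Hadamard metric $g\ge g_E$, for which the Cartesian coordinates are normal coordinates at $0$, such that:
\begin{enumerate}[(i)]
\item $g=g_E$ outside the sector $S\triangleq\{y:|y|\ge L/4,\ \angle(y,x)\le C_0/L\}$;
\item $\rho\big((s,0),x\big)=\frac12|(s,0)-x|^2+\eta(s)$ for $|s|\le1$;
\item if $0<b\le1\le\lambda$ and $|\eta^{(2+j)}|\le b\lambda^j$ for $j=0,1,2$, then $|\nabla^jK|\le C_0\,bL^{-2}\lambda^j$ for $j=0,1,2$.
\end{enumerate}
\end{prop}
\begin{proof}See Appendix~\ref{app:lens}.\end{proof}

Part (iii) explains the exponent $\alpha q/2$. At distance $L$, uniformly $C^\alpha$ curvature permits oscillations of the Hessian of size comparable to $1$ at frequency $\lambda=L^{2/\alpha}$. A moment of order $q$ permits mass about $L^{-q}=\lambda^{-\alpha q/2}$ at that distance.

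\section{Regularity of Intrinsic Conditional Expectation}\label{sec:main}
\begin{ass}[Filtering Model of Order $q$]\label{ass:model}
The signal $X$ is a continuous $\M$-valued solution of the $(\F_t)$-martingale problem for
\[
\LL f=\tfrac12\langle\mathsf a,\nabla^2f\rangle+\langle\mathsf b,\nabla f\rangle,\qquad f\in C_c^\infty(\M),
\]
and $\E[d(o,X_0)^q]<\infty$. The fields $\mathsf a\ge0$ and $\mathsf b$ are bounded and continuous, and they may vanish. The observation is
\[
Y_t=\int_0^th(X_s)\,ds+W_t,
\]
where $h:\M\to\R^r$ is bounded and continuous, and $W$ is an $(\F_t)$-Brownian motion independent of $X$.
\end{ass}

Let $(\G_t)$ be the augmented filtration of $Y$, and let $\pi_t$ be the conditional law of $X_t$ given $\G_t$. The innovation $I_t\triangleq Y_t-\int_0^t\pi_s(h)\,ds$ is a $(\G_t)$-Brownian motion. With $\tilde h_t\triangleq h-\pi_t(h)$, the Kushner--Stratonovich equation reads
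\begin{equation}\label{eq:KS}
d\pi_t(f)=\pi_t(\LL f)\,dt+\sum_{j=1}^r\pi_t(\tilde h^j_tf)\,dI^j_t,\qquad f\in C_c^\infty(\M)
\end{equation}
(see \cite[Chapters 2--3]{BC}).

\begin{defn}[Intrinsic Conditional Expectation]
The intrinsic conditional expectation of $X_t$ given $\G_t$ is $m_t\triangleq\operatorname{bar}(\pi_t)$.
\end{defn}
For $q\ge2$, this is the minimizer of $\E[d(Z,X_t)^2]$ over $\G_t$-measurable $Z$, as in \cite{KH}.

\begin{defn}[Drift Index]
Let $m$ be a continuous $(\G_t)$-adapted process in $\M$, and let $0\le t_0<t_1<\infty$. A number $p\ge1$ is admissible on $[t_0,t_1]$ if, for every $f\in C_c^\infty(\M)$,
\[
f(m_t)=N_t+A_t,\qquad t_0\le t\le t_1,
\]
where $N$ is a continuous $(\G_t)$-local martingale and $A$ is continuous, adapted and a.s.\ of finite $p$-variation. The drift index of $m$ on $[t_0,t_1]$ is the infimum of the admissible $p$.
\end{defn}
The process $m$ is a semimartingale on $[t_0,t_1]$ precisely when $p=1$ is admissible.

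\begin{thrm}[Worst-Case Drift Index]\label{thm:main}
Let $0\le\alpha<2$, $q\ge1$ and $\beta=\min\{1,\alpha,\alpha q/2\}$.
\begin{enumerate}[(i)]
\item Suppose that the curvature is uniformly $C^\alpha$ and that Assumption~\ref{ass:model} holds. Then $m$ has a continuous version, whose drift index is at most $2/(1+\beta)$ on every interval. If $\beta=1$, then $m$ is a semimartingale.
\item Suppose that $\beta<1$, and let $n\ge2$ and $\eps>0$. There are an $n$-dimensional manifold and a model satisfying the hypotheses of (i) for which the drift index of $m$ equals $2/(1+\beta)$ on every interval. In particular, $m$ is not a semimartingale on any interval. The sectional curvatures lie in $[-\eps,0]$, the signal is constant in time with a $C^\infty$ density, and $h$ is scalar and $C^\infty$.
\item If $\alpha<1$ and $q\ge2$, the example in (ii) can be chosen with $\E[\varphi(d(o,X_0))]<\infty$, for any prescribed increasing function $\varphi:[0,\infty)\to[0,\infty)$.
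\end{enumerate}
\end{thrm}
The examples are constructed in Section~\ref{sec:ex}, and the theorem is proved in Appendices~\ref{app:upper} and~\ref{app:lower}. Table~\ref{tab} lists the resulting exponents.

\begin{table}[ht]\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}\hline
Range of $\alpha\in[0,2)$ and $q\ge1$ & Worst-case drift index & Always a semimartingale\\\hline
$\alpha\ge1$ and $\alpha q\ge2$ & $1$ & yes\\
$\alpha<1$ and $q\ge2$ & $2/(1+\alpha)$ & no\\
$\alpha q<2$ and $q<2$ & $4/(2+\alpha q)$ & no\\\hline
\end{tabular}
\caption{Regularity of the intrinsic conditional expectation in dimension $n\ge2$.}\label{tab}
\end{table}

\subsection{Filtering Equations}
Fix global coordinates on $\M$, and let $\partial^i\rho$ denote the $i$-th derivative of $\rho(z,x)$ in the coordinates of $z$.

\begin{cor}[Exact Non-Euclidean Filter]\label{cor:filter}
Under the hypotheses of Theorem~\ref{thm:main}(i), suppose that $\alpha\ge1$ and $\alpha q\ge2$. Then
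\begin{equation}\label{eq:filter}
dm_t=\sum_{j=1}^r\Sigma^j_t\,dI^j_t-H_t^{-1}\,\pi_t\Big(\LL\partial\rho+\sum_{j=1}^r\Big[\tilde h^j_t\,\partial^2\rho\,\Sigma^j_t+\tfrac12\partial^3\rho(\Sigma^j_t,\Sigma^j_t)\Big]\Big)\,dt,
\end{equation}
where $H_t\triangleq\pi_t(\partial^2\rho)$ and $\Sigma^j_t\triangleq-H_t^{-1}\pi_t(\tilde h_t^j\,\partial\rho)$. Here $\pi_t$ and $\LL$ act on $x$, and all derivatives are evaluated at $z=m_t$.

For every other pair $(\alpha,q)\in[0,2)\times[1,\infty)$ and every $n\ge2$, there is a model satisfying those hypotheses in which $m$ solves no It\^o or Stratonovich equation driven by $(\G_t)$-semimartingales.
\end{cor}
\begin{proof}See Appendix~\ref{app:filter}.\end{proof}

On the spaces of Example~\ref{ex:mark}, including the Markowitz space, \eqref{eq:filter} therefore holds for every model of order $q>1$.

\begin{remark}[Geodesic Conditional Expectation]
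In \cite{KH}, the geodesic conditional expectation is defined for $t>0$ by the recursion
\[
Z_t=\lim_{k\to\infty}\Exp_{Z_{t-1/k}}\big(\pi_t(\Log_{Z_{t-1/k}})\big).
\]
The map $z\mapsto\Exp_z(\pi_t(\Log_z))$ is continuous and fixes $m_t$. Hence the continuous processes of Theorem~\ref{thm:main}(ii) solve this recursion, and the recursion does not imply an It\^o equation. The filtering corollary of \cite{KH} concerns a different model, specified in moving tangent spaces, and no claim about that model is made here.
\end{remark}

\section{Extremal Signals}\label{sec:ex}
The examples place a small mass behind each lens in a sequence of lenses. Fix $\alpha$ and $q$ with $\beta<1$, a large constant $C_1\ge C_0$, and numbers $0<\theta_k\le4^{-k}$ for $k\ge1$. Given frequencies $\lambda_k\ge1$, put
\begin{equation}\label{eq:param}
(L_k,b_k)\triangleq\begin{cases}\big(C_12^k\lambda_k^{\alpha/2},\,1\big)&q<2,\\[2pt]\big(C_12^k,\,\lambda_k^{-\alpha}\big)&q\ge2,\end{cases}
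\qquad\omega_k\triangleq\theta_kL_k^{-q}.
\end{equation}
Let $\chi:\R\to[0,1]$ be smooth, even, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Define even functions $\eta_k$ by
\[
\eta_k(0)=\eta_k'(0)=0,\qquad\eta_k''(s)=c_*b_k\chi(s)(1-\cos\lambda_ks).
\]
The constant $c_*\in(0,\frac1{24}]$ depends only on $\chi$ and is so small that $|\eta_k^{(2+j)}|\le b_k\lambda_k^j$ for $j=0,1,2$. In both cases of \eqref{eq:param},
\[
a_k\triangleq c_*\omega_kb_k/\lambda_k=c_k\lambda_k^{-1-\beta},\qquad c_k\triangleq c_*\theta_k(C_12^k)^{-q}.
\]
The numbers $c_k$ do not depend on the frequencies, and $\sum_ka_k\lambda_k<\infty$. Since $\beta<1$, the frequencies can be chosen successively so large that
\begin{equation}\label{eq:lac}
a_k\lambda_k^2\ge k\Big(1+\sum_{j<k}a_j\lambda_j^2\Big),\qquad a_k\le2^{-k}a_{k-1}\quad(k\ge2),\qquad a_k\ge\lambda_k^{-1-\beta-1/k}.
\end{equation}

Let $x_k\in\R^2$ have norm $L_k$ and polar angle $\pi/4+2^{-k-2}$. Let $g_k$ and $S_k$ be the metric and the sector which Proposition~\ref{prop:lens} assigns to $(x_k,\eta_k)$. With $\Gamma$ the four-element group generated by the reflections in the coordinate axes, define
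\begin{equation}\label{eq:metric}
g\triangleq g_E+\sum_{k\ge1}\sum_{\gamma\in\Gamma}(\gamma^*g_k-g_E).
\end{equation}

Let $\mu^0$ give mass $\omega_k/4$ to each point $\gamma x_k$, and divide the remaining mass equally between the points $(\pm\frac12,0)$. Let $\mu$ be obtained by spreading each atom into a smooth density on a disc of radius at most $\frac14$ around it, preserving $\Gamma$-invariance. The signal is $X_t\equiv X_0$, with law $\mu$. The sensor is any smooth function $h:\R^2\to[-1,1]$ which equals $\pm1$ where $\pm x^1\ge\frac14$. Here $x^1$ is the first coordinate.

\begin{lem}[A Weierstrass Filter]\label{lem:explicit}
If $C_1$ is large enough, then $g$ is a Cartan--Hadamard metric with uniformly $C^\alpha$ curvature and $|K|\le C_0C_1^{-2}$, and Assumption~\ref{ass:model} holds. If the discs are small enough, then
\begin{equation}\label{eq:explicit}
m_t=\big(\Theta^{-1}(\tanh Y_t),\,0\big),\qquad\Theta(s)=f_0(s)+f_1(s)\sum_{k\ge1}a_k\sin\lambda_ks,
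\end{equation}
where $f_0,f_1\in C^2[-1,1]$ and $f_1$ has no zero. Moreover $\Theta\in C^1[-1,1]$, $\Theta'>0$, $\Theta(-1)<-1$ and $\Theta(1)>1$.
\end{lem}
\begin{proof}See Appendix~\ref{app:explicit}.\end{proof}

In this model $\tanh Y_t=\E[h(X_t)\,|\,\G_t]$. The intrinsic conditional expectation is thus a fixed transformation of one Euclidean conditional expectation, in the spirit of \cite{KH}. The obstruction to It\^o's formula is that the derivative of the transformation is a function of Weierstrass type.

\section{Summary}\label{sec:sum}
For the models of Assumption~\ref{ass:model}, the time regularity of the intrinsic conditional expectation is governed by the single number $\beta=\min\{1,\alpha,\alpha q/2\}$. With bounded $R$ and $\nabla R$, square integrability gives an exact filtering equation, and no lower moment does. With bounded curvature alone, the drift index can take its largest possible value $2$, however fast the tails decay.

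Two questions are not settled here. The extremal signals are static, and uniformly elliptic signal noise may lower the exponent. Also, when $q=1$ and the curvature is uniformly $C^\alpha$ for every $\alpha<2$, the drift index is $1$, but Theorem~\ref{thm:main} does not decide whether $p=1$ is admissible.

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:hess}}\label{app:hess}
Let $\gamma:[0,1]\to\M$ be the geodesic from $z$ to $x$. For a piecewise smooth field $U$ along $\gamma$, put
\[
k(U,\dot\gamma)\triangleq-\langle R(U,\dot\gamma)\dot\gamma,U\rangle\ge0,\qquad e[U]\triangleq|\nabla_sU|^2+k(U,\dot\gamma).
\]
By the second variation formula, the quadratic form $\nabla^2\rho(z,x)$ takes at $(v_0,v_1)$ the value
\begin{equation}\label{eq:index}
\min\Big\{\int_0^1e[U]\,ds:\ U(0)=v_0,\ U(1)=v_1\Big\}=\big[\langle V,\nabla_sV\rangle\big]_0^1.
\end{equation}
The minimizer $V$ is the Jacobi field with these end values.

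Suppose that $D\ge2$ and $|\dot\gamma|\le D$. A Jacobi field with end values of norm at most $1$ has $|V|\le1$, so $|\nabla_s^2V|\le CD^2$. Taylor's formula on intervals of length $1/D$ gives
\begin{equation}\label{eq:jac}
|\nabla_sV|\le CD.
\end{equation}
This proves \eqref{eq:hess0}, and hence \eqref{eq:hess1} for $\delta\ge1$.

From now on let $0<\delta<1$, and put
\[
\eps\triangleq D\delta^{\alpha/2}\le D,\qquad\kappa\triangleq1/\max\{1,\alpha\}\in(\tfrac12,1].
\]
Let $(z_u,x_u)$, $0\le u\le1$, be the connecting geodesic in $\M\times\M$. Let $\gamma_u$ be the geodesic from $z_u$ to $x_u$, and put $J=\partial_u\gamma_u$. Convexity and \eqref{eq:jac} give
\[
|\dot\gamma_u|\le D,\qquad|J|\le\delta,\qquad|\nabla_u\dot\gamma_u|=|\nabla_sJ|\le CD\delta.
\]

\emph{Step 1: Transport of a test field.} Let $U$ be a field along $\gamma_0$ with $|U|\le1$ and $|\nabla_sU|\le CD$. Extend it by $\nabla_uU=0$, and write $e_u$ for $e[U]$ along $\gamma_u$. The claim is that, pointwise in $s$,
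\begin{equation}\label{eq:density}
e_1-e_0\le C\big(\eps^2+\eps^{2\kappa}e_0^{1-\kappa}\big).
\end{equation}
Since $\nabla_u\nabla_sU=R(J,\dot\gamma)U$ has norm at most $CD\delta$, the bound $e_u\le CD^2$ holds for all $u$. If $\alpha\le1$, the preceding bounds and the H\"older condition along $u\mapsto\gamma_u(s)$ give $|e_1-e_0|\le CD^2\delta^\alpha=C\eps^2$.

Let $\alpha>1$. Transport $U$ and $\dot\gamma$ in parallel along a complete unit-speed geodesic through $\gamma_u(s)$, and let $y(t)\ge0$ be the resulting value of $k$. Then
\[
0\le y(0)-|y'(0)|\,t+CD^2t^\alpha\qquad\text{for all }t>0.
\]
Optimizing in $t$ gives $|y'(0)|\le CD^{2\kappa}y(0)^{1-\kappa}$. Consequently
\[
|\langle(\nabla_JR)(U,\dot\gamma)\dot\gamma,U\rangle|\le C\delta D^{2\kappa}e_u^{1-\kappa}.
\]
There are two other contributions to $\partial_ue_u$. The derivative of $|\nabla_sU|^2$ is at most $CD\delta\sqrt{e_u}$ in absolute value. The variation of $\dot\gamma$ contributes at most
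\[
2\sqrt{k(U,\dot\gamma)\,k(U,\nabla_u\dot\gamma)}\le CD\delta\sqrt{e_u},
\]
by the Cauchy--Schwarz inequality for the non-negative form $k(U,\cdot)$. Since $e_u\le CD^2$ and $\kappa>\frac12$, it follows that
\[
|\partial_ue_u|\le C\delta D^{2\kappa}e_u^{1-\kappa}=C\eps^{2\kappa}e_u^{1-\kappa}.
\]
Thus $e_1^\kappa\le e_0^\kappa+C\eps^{2\kappa}$. Raising this to the power $1/\kappa$ proves \eqref{eq:density}.

\emph{Step 2: Choice of the test field.} Let $V$ be a Jacobi field along $\gamma_0$ with end values of norm at most $1$. Let $Q_0$ be the Hessian at $(z_0,x_0)$ evaluated on these end values, and let $Q_1$ be the Hessian at $(z_1,x_1)$ evaluated on their transports. Put $\sigma(s)=\min\{s,1-s\}$. The Jacobi equation gives $e[V]=\frac12(|V|^2)''$, so
\[
\int_0^1\sigma\,e[V]\,ds=\tfrac12|V(0)|^2+\tfrac12|V(1)|^2-|V(\tfrac12)|^2\le1.
\]
Because $\kappa>\frac12$, H\"older's inequality yields, for $0<\ell\le\frac12$,
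\begin{equation}\label{eq:holder}
\int_{\{\sigma\le\ell\}}e[V]^{1-\kappa}\,ds\le\Big(\int_{\{\sigma\le\ell\}}\sigma^{1-1/\kappa}\,ds\Big)^\kappa\le C\ell^{2\kappa-1}.
\end{equation}

If $\eps\le2$, take $U=V$. Then \eqref{eq:index}, \eqref{eq:density} and \eqref{eq:holder} give $Q_1-Q_0\le C\eps^{2\kappa}$.

If $\eps>2$, take $U=\zeta V$ with $\zeta=(1-\eps\sigma)_+$. Step 1 applies because $|\zeta'|\le\eps\le D$. The identity
\[
e[\zeta V]=\zeta'^2|V|^2+\big(\zeta^2\langle V,\nabla_sV\rangle\big)'
\]
gives $\int e_0\,ds\le Q_0+2\eps$. Both $e_0$ and $e_1$ vanish outside $\{\sigma\le1/\eps\}$, and $e_0\le2e[V]+2\eps^2$. By \eqref{eq:density} and \eqref{eq:holder} with $\ell=1/\eps$, $\int(e_1-e_0)\,ds\le C\eps$. Hence $Q_1-Q_0\le C\eps$.

Exchanging the two points gives the reverse inequalities. With $q'=\min\{q,2\kappa\}\in[1,2\kappa]$,
\[
|Q_1-Q_0|\le C\min\{\eps,\eps^{2\kappa}\}\le C\eps^{q'}\le CD^q\delta^{\alpha q'/2}.
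\]
Finally, $\alpha q'/2=\min\{\alpha q/2,\alpha,1\}=\beta$.\qed

\subsection{Proof of Proposition~\ref{prop:lens}}\label{app:lens}
\emph{Step 1: The prescribed rays.} For $|s|\le3$, put
\[
u(s)\triangleq\big(|(s,0)-x|^2+2\eta(s)\big)^{1/2}.
\]
Then $u=L+O(1)$ and $u'=-\cos\phi_0+O(1/L)$. For large $L$, write $u'=-\cos\phi$ with $\phi(s)\in(0,\pi)$ and $\sin^2\phi\ge\frac13$. Put $\xi\triangleq\eta''/\sin^2\phi\in[0,\frac14]$. The identity $u'^2+uu''=1+\eta''$ becomes
\[
\phi'=(1+\xi)\sin\phi/u.
\]
Consider the map $P(r,s)\triangleq(s,0)+(u(s)-r)(\cos\phi,\sin\phi)$. Differentiation gives
\begin{equation}\label{eq:pull}
P^*g_E=dr^2+\sin^2\phi\,\Big((1+\xi)\frac ru-\xi\Big)^2ds^2.
\end{equation}

\emph{Step 2: Focusing the rays.} Fix a smooth convex function $\psi$ with $\psi(t)=0$ for $t\le\frac13$ and $\psi(t)=t-\frac12$ for $t\ge\frac23$. Define
\[
A\triangleq\sin\phi\,\Big((1+\xi)\frac Lu-2\xi\Big),\qquad B\triangleq2\xi\sin\phi,\qquad J(r,s)\triangleq A(s)\frac rL+B(s)\psi\Big(\frac rL\Big).
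\]
For large $L$, $\frac14\le A\le2$ and $0\le B\le\frac12$. The angle $\vartheta(s)=L^{-1}\int_0^sA$ therefore embeds $[-3,3]$ in the circle. Regard $B/A$ as a function of $\vartheta$, extended by zero. This extension is smooth because $B=0$ for $|s|\ge2$.

In polar coordinates on a plane with pole $P_0$, let
\[
g\triangleq dr^2+\Big(r+\frac BA\,L\,\psi\Big(\frac rL\Big)\Big)^2d\vartheta^2.
\]
This metric is Euclidean near $P_0$ and complete, and $r$ is the distance to $P_0$. Over the arc $|s|\le3$ it equals $dr^2+J^2ds^2$, and elsewhere it is flat. Its curvature
\begin{equation}\label{eq:K}
K=-\frac{\partial_r^2J}{J}=-\frac{B(s)\,\psi''(r/L)}{L^2J(r,s)}
\end{equation}
is non-positive and supported in $E\triangleq\{L/3\le r\le2L/3,\ |s|\le2\}$. On $E$, $\frac1{12}\le J\le2$.

For $r>2L/3$, the metric $dr^2+J^2ds^2$ coincides with \eqref{eq:pull}, so $P$ is a local isometry there. It sends the curve $s\mapsto(r,s)=(u(s),s)$ to the line $s\mapsto(s,0)$. This curve is therefore a unit-speed geodesic, and its distance to $P_0$ is exactly $u(s)$.

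\emph{Step 3: Normal coordinates.} Identify the surface with $\R^2$ by normal coordinates in which this geodesic is $s\mapsto(s,0)$. Then $g\ge g_E$. The pole has norm $u(0)=L$ and first coordinate $-u(0)u'(0)=x^1$. After a reflection if necessary, $P_0=x$. This proves (ii).

Moving along a circle $r=\text{const}$ shows that every point of $E$ is within $g$-distance $4$ of the middle third of the segment $[0,x]$. The same then holds for Euclidean distance, so $E\subset S$ when $C_0$ is large. If $y\notin S$, the segment $[0,y]$ misses $S$, and the curvature vanishes along it. The Jacobi equation then gives $g=g_E$ at $y$. This proves (i).

\emph{Step 4: Curvature bounds.} Under the hypothesis of (iii), the identity $u'^2+uu''=1+\eta''$ gives $|u''|\le C$ and $|u'''|\le C\lambda$. The coefficient $A$ is a fixed smooth function of $(u/L,u',\eta'')$, which ranges over a fixed compact set, and $B=2\eta''(1-u'^2)^{-1/2}$. Hence
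\[
|A^{(j)}|\le C\lambda^j,\qquad|B^{(j)}|\le Cb\lambda^j,\qquad j=0,1,2.
\]
By \eqref{eq:K}, the partial derivatives of $K$ of order $j$ in $(r,s)$ are bounded by $CbL^{-2}\lambda^j$. On $E$ the metric is uniformly comparable to $dr^2+ds^2$, and its Christoffel symbols are bounded by $C\lambda$. This proves (iii).\qed

\subsection{Proof of Theorem~\ref{thm:main}(i)}\label{app:upper}
Replacing $q$ by $\min\{q,2\}$ does not change $\beta$, so assume $q\le2$. Fix $T<\infty$. For $0\le s<t\le T$, put $\Delta=t-s$ and $\E_s=\E[\,\cdot\,|\,\G_s]$. A family of random variables is written $\mathcal O(\Delta^\gamma)$ if, for every $k<\infty$, its $L^k$ norm is at most $C_k\Delta^\gamma$. Put $w(x)\triangleq(1+d(o,x))^q$. Then
\[
(1+d(z,x))^q\le w(z)w(x),\qquad w(y)\le w(x)(1+d(x,y))^q.
\]

\emph{Step 1: The signal.} For every $k>0$,
\begin{equation}\label{eq:signal}
\E\big[d(X_s,X_t)^k\,\big|\,\F_s\big]\le C_k\Delta^{k/2},\qquad\big|\E[\Log_{X_s}X_t\,|\,\F_s]\big|\le C\Delta.
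\end{equation}
Indeed, $f=\rho(y,\cdot)$ satisfies $|\nabla f|^2=2f$ and, by \eqref{eq:hess0}, $|\LL f|\le C(1+\sqrt f)$. So $\LL(f^j)\le C_j(f^{j-1}+f^j)$ for integers $j\ge1$, uniformly in $y$. With $y=X_s$, the first bound follows by localization, Gronwall's inequality and induction on $j$.

For the second bound, take $y=\Exp_{X_s}v$ with $v$ an $\F_s$-measurable unit vector. Then $|\E[f(X_t)-f(X_s)\,|\,\F_s]|\le C\Delta$. Taylor's formula and \eqref{eq:hess0} give
\[
\big|f(X_t)-f(X_s)+\langle v,\Log_{X_s}X_t\rangle\big|\le C\big(1+d(X_s,X_t)\big)d(X_s,X_t)^2,
\]
and the first bound completes the argument.

\emph{Step 2: The conditional law.} For $0\le\gamma\le1$, let $\mathcal B_\gamma$ be the set of continuous functions $f$ with
\[
|f|\le w,\qquad|f(x)-f(y)|\le(w(x)+w(y))\,d(x,y)^\gamma.
\]
Then
\begin{equation}\label{eq:law}
\pi_t(w)=\mathcal O(1),\qquad\sup_{f\in\mathcal B_\gamma}|\pi_t(f)-\pi_s(f)|=\mathcal O(\Delta^{\gamma/2}).
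\end{equation}
To see this, let $\E'$ integrate over an independent copy $X'$ of the signal. The Kallianpur--Striebel formula \cite[Chapter 3]{BC} states that $\pi_t=\sigma_t/\sigma_t(1)$, where
\[
\sigma_t(f)=\E'[f(X'_t)\Lambda_t],\qquad\Lambda_t=\exp\Big(\int_0^th(X'_u)\cdot dY_u-\tfrac12\int_0^t|h(X'_u)|^2du\Big).
\]
Since $h$ is bounded, $\Lambda_t^{\pm1}=\mathcal O(1)$ and $\Lambda_t-\Lambda_s=\mathcal O(\Delta^{1/2})$, uniformly in the path of $X'$. Minkowski's inequality and \eqref{eq:signal} show that $\sigma_t(w)$ and $1/\sigma_t(1)\le\E'[\Lambda_t^{-1}]$ are $\mathcal O(1)$. They also give
\[
\sup_{f\in\mathcal B_\gamma}|\sigma_t(f)-\sigma_s(f)|\le\E'\big[(w(X'_s)+w(X'_t))\,d(X'_s,X'_t)^\gamma\Lambda_t+w(X'_s)|\Lambda_t-\Lambda_s|\big]=\mathcal O(\Delta^{\gamma/2}).
\]
As $1\in\mathcal B_\gamma$, \eqref{eq:law} follows by H\"older's inequality.

\emph{Step 3: The barycenter.} Write $F_t=F_{\pi_t}$. By \eqref{eq:hess0}, $F_t$ is $C^2$, and $\nabla^2F_t\ge g$. By \eqref{eq:convex}, $d(o,m_t)\le\pi_t(w)$, so $w(m_t)=\mathcal O(1)$.

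After division by $Cw(z)$, the components of $\Log_z$ lie in $\mathcal B_1$. By Proposition~\ref{prop:hess}, those of $\nabla_z^2\rho(z,\cdot)$ lie in $\mathcal B_\beta$. Put $v=\Log_{m_s}m_t$. Since $\nabla F_s(m_s)=0$, \eqref{eq:convex} and \eqref{eq:law} give
\begin{equation}\label{eq:v}
|v|\le|\nabla F_t(m_s)|=\mathcal O(\Delta^{1/2}),\qquad\nabla^2F_t(m_s)-\nabla^2F_s(m_s)=\mathcal O(\Delta^{\beta/2}).
\end{equation}
Expand $\nabla F_t$ along the geodesic from $m_s$ to its zero $m_t$. By \eqref{eq:hess1},
\[
\big|\nabla F_t(m_s)+\nabla^2F_t(m_s)v\big|\le C\big(w(m_s)+w(m_t)\big)\pi_t(w)\,|v|^{1+\beta}.
\]
Together with \eqref{eq:v}, this gives
\begin{equation}\label{eq:newton}
\nabla^2F_s(m_s)\,v=-\nabla F_t(m_s)+\mathcal O(\Delta^{(1+\beta)/2}).
\end{equation}

The tower property gives
\[
-\E_s[\nabla F_t(m_s)]=\E_s[\Log_{m_s}X_t-\Log_{m_s}X_s].
\]
The differential of $x\mapsto-\Log_zx$ is the mixed block of $\nabla^2\rho$, and it has norm at most $1$. By \eqref{eq:hess1}, the error in the first-order expansion of $\Log_zX_t$ about $X_s$ is at most
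\[
Cw(z)w(X_s)\big(1+d(X_s,X_t)\big)^qd(X_s,X_t)^{1+\beta}.
\]
Conditioning first on $\F_s$ and using both parts of \eqref{eq:signal} yields
\[
|\E_s[\nabla F_t(m_s)]|\le Cw(m_s)\pi_s(w)\Delta^{(1+\beta)/2}.
\]
The operator $\nabla^2F_s(m_s)$ is $\G_s$-measurable, and its inverse has norm at most $1$. Hence \eqref{eq:newton} gives $\E_s[v]=\mathcal O(\Delta^{(1+\beta)/2})$. For $f\in C_c^\infty(\M)$, the increment $f(m_t)-f(m_s)$ differs from $\langle\nabla f(m_s),v\rangle$ by at most $C|v|^2$. Therefore
\begin{equation}\label{eq:germ}
A_{s,t}\triangleq\E_s[f(m_t)-f(m_s)]=\mathcal O(\Delta^{(1+\beta)/2}).
\end{equation}

\emph{Step 4: The decomposition.} By \eqref{eq:v} and Kolmogorov's criterion, $m$ has a version which is H\"older of every order below $\frac12$. Every $p>2$ is thus admissible, which settles the case $\beta=0$.

For $\beta>0$, the following case of the stochastic sewing lemma \cite[Theorems 2.1 and 2.3]{Le} is used. Suppose that $A_{s,t}$ is $\G_t$-measurable, that $\|A_{s,t}\|_k\le C\Delta^\gamma$ with $k\ge2$ and $\gamma>\frac12$, and that $\E_s[A_{s,t}-A_{s,u}-A_{u,t}]=0$ for $s\le u\le t$. Then the Riemann sums of $A$ converge in $L^k$ to an adapted process $\mathcal A$ with
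\[
\|\mathcal A_t-\mathcal A_s\|_k\le C'\Delta^\gamma,\qquad\E_s[\mathcal A_t-\mathcal A_s-A_{s,t}]=0.
\]

The family \eqref{eq:germ} satisfies these hypotheses for every $k\ge2$, with $\gamma=(1+\beta)/2$. So $\mathcal A$ has a version which is H\"older of every order below $\gamma$, and $f(m)-\mathcal A$ is a continuous martingale. Every $p>2/(1+\beta)$ is therefore admissible. If $\beta=1$, the expected variation of $\mathcal A$ along dyadic partitions is bounded. Monotone convergence and continuity then show that $\mathcal A$ has finite variation.\qed

\subsection{Proof of Lemma~\ref{lem:explicit}}\label{app:explicit}
\emph{Step 1: The metric.} For large $C_1$, the sector $S_j$ has angular half-width at most $2^{-j-5}$. The polar angles of $x_j$ and $x_k$ differ by at least $2^{-j-3}$ when $k\ne j$. Hence the closed sets $\gamma S_j$ are pairwise disjoint. They are locally finite because $L_j\to\infty$.

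Near each point, the metric \eqref{eq:metric} thus agrees with $g_E$ or with one of the $\gamma^*g_j$. It is smooth, non-positively curved and $\Gamma$-invariant, and it is complete because $g\ge g_E$. Rays from $o=0$ are unit-speed geodesics, so $d(o,x)=|x|$. Since $\sum_k\omega_kL_k^q\le\frac13$, the law $\mu$ has a finite moment of order $q$.

For $(\gamma,j)\ne(\mathrm{id},k)$, the Euclidean distance from $\gamma S_j$ to the segment $[0,x_k]$ is at least $(L_j/4)\sin(2^{-j-4})$. This exceeds $2$ for large $C_1$. For $|s|\le1$, convexity keeps the $g_k$-geodesic from $(s,0)$ to $x_k$ within distance $1$ of that segment. It is therefore also a $g$-geodesic, and hence minimizing. By symmetry and the evenness of $\eta_k$,
\begin{equation}\label{eq:exact}
\rho\big((s,0),\gamma x_k\big)=\tfrac12|(s,0)-\gamma x_k|^2+\eta_k(s),\qquad|s|\le1,\quad\gamma\in\Gamma.
\end{equation}

Let $K_k$ be the part of $K$ supported in $\bigcup_\gamma\gamma S_k$. Proposition~\ref{prop:lens}(iii) and \eqref{eq:param} give
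\[
|\nabla^jK_k|\le C_0C_1^{-2}4^{-k}\lambda_k^{j-\alpha},\qquad j=0,1,2.
\]
In particular $|K|\le C_0C_1^{-2}$. Put $j=0$ if $\alpha\le1$, and $j=1$ otherwise. Then $\nabla^jK$ is bounded. Along a curve of length $\ell$, the field $\nabla^jK_k$ changes by at most
\[
C4^{-k}\lambda_k^{j-\alpha}\min\{1,\lambda_k\ell\}\le C4^{-k}\ell^{\alpha-j}.
\]
On a surface, $R$ is $K$ times a parallel tensor. Summing over $k$ shows that the curvature is uniformly $C^\alpha$.

\emph{Step 2: The filter.} Let $\mu_\pm$ and $\mu^0_\pm$ be the laws $\mu$ and $\mu^0$ conditioned on $\pm x^1>0$. Put $\bar x\triangleq\int|x^1|\,d\mu^0$, so that $0<\bar x\le\frac12+\frac13<1$. By \eqref{eq:exact}, for $|s|\le1$,
\[
\int\partial_s\rho\big((s,0),x\big)\,\mu^0_\pm(dx)=\Psi(s)\mp\bar x,\qquad\Psi(s)\triangleq s+\sum_ka_k(\lambda_ks-\sin\lambda_ks).
\]
The function $\Psi$ is odd and $C^1$, with $\Psi'\ge1$.

Because $\rho$ is smooth, spreading one atom over a sufficiently small disc changes the left side by an arbitrarily small amount in $C^2[-1,1]$. Choose these amounts to be summable. The corresponding integrals for $\mu_\pm$ are then $\Psi\mp\bar x+r_\pm$, with $r_\pm$ as small as desired in $C^2[-1,1]$.

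Since $h=\pm1$ on the support of $\mu_\pm$, Bayes' formula gives
\[
\pi_t=\tfrac12(1+\tanh Y_t)\,\mu_++\tfrac12(1-\tanh Y_t)\,\mu_-.
\]
This law is invariant under reflection in the horizontal axis. On that axis, $\nabla F_{\pi_t}$ is therefore horizontal, with component
\[
\Psi+\tfrac12(r_++r_-)-\big(\bar x-\tfrac12(r_+-r_-)\big)\tanh Y_t.
\]
It vanishes where $\Theta(s)=\tanh Y_t$, for
\[
\Theta\triangleq\frac{\Psi+\frac12(r_++r_-)}{\bar x-\frac12(r_+-r_-)}.
\]
This function has the form \eqref{eq:explicit}. When $r_\pm=0$, it satisfies $\Theta'\ge1/\bar x$ and $\pm\Theta(\pm1)\ge1/\bar x>1$. The required strict inequalities persist for small $r_\pm$.\qed

\subsection{Proof of Theorem~\ref{thm:main}(ii) and (iii)}\label{app:lower}
Take the model of Section~\ref{sec:ex}, with $C_0C_1^{-2}\le\eps$. By part (i), it suffices to bound the drift index from below. The first coordinate of $m_t$ is $Z_t=\Phi(Y_t)\in(-1,1)$, where $\Phi\triangleq\Theta^{-1}\circ\tanh$. The derivative $\Phi'$ is positive, bounded and uniformly continuous. The process $\Theta(Z_t)=\E[h(X_0)\,|\,\G_t]$ is a bounded martingale.

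Write $\lambda=\lambda_k$ and $\tau=\lambda^{-2}$. Below, the $o(\cdot)$ terms refer to $k\to\infty$ and have deterministic bounds which are uniform in time.

\emph{Step 1: The conditional drift at scale $\tau$.} The variable $\xi=\lambda(I_{s+\tau}-I_s)$ is standard normal and independent of $\G_s$, and $|Y_{s+\tau}-Y_s-\xi/\lambda|\le\tau$. With $v_s=\Phi'(Y_s)$, it follows that
\[
\E_s|Z_{s+\tau}-Z_s|^2\le C\tau,\qquad\E_s\big|\lambda(Z_{s+\tau}-Z_s)-v_s\xi\big|=o(1).
\]
Therefore
\begin{equation}\label{eq:char}
\E_s\big[e^{\mathrm ij\lambda Z_{s+\tau}}\big]=e^{\mathrm ij\lambda Z_s}e^{-j^2v_s^2/2}+o(1),\qquad j=1,2.
\end{equation}

Put $\Theta_k\triangleq f_0+f_1\sum_{j<k}a_j\sin(\lambda_j\,\cdot\,)$. By \eqref{eq:lac}, uniformly on $[-1,1]$,
\[
\Theta=\Theta_k+a_kf_1\sin(\lambda\,\cdot\,)+o(a_k),\qquad|\Theta_k'|\le C,\qquad\tau|\Theta_k''|=o(a_k).
\]
Let $D_s\triangleq\E_s[Z_{s+\tau}-Z_s]$. The martingale property, Taylor's formula for $\Theta_k$, and \eqref{eq:char} with $j=1$ give
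\[
0=\E_s[\Theta(Z_{s+\tau})-\Theta(Z_s)]=\Theta_k'(Z_s)D_s-a_kf_1(Z_s)\big(1-e^{-v_s^2/2}\big)\sin\lambda Z_s+o(a_k).
\]
On the event $\{|Y_s|\le1\}$, both $v_s$ and $|f_1(Z_s)|$ are bounded below by a positive constant. Using also \eqref{eq:char} with $j=2$, on this event
\begin{equation}\label{eq:low}
|D_s|\ge c\,a_k\sin^2\lambda Z_s-o(a_k),\qquad\E_s[\sin^2\lambda Z_{s+\tau}]\ge c-o(1).
\end{equation}

\emph{Step 2: Summation.} Suppose that $p$ is admissible on $[t_0,t_1]$. Taking $f$ equal to the first coordinate on the unit disc gives a decomposition $Z=N+A$. Let $\zeta$ be the minimum of $t_1$ and the first time $t\ge t_0$ at which one of the following is at least $1$: $|Y_t|$, $|N_t-N_{t_0}|$, or the $p$-variation of $A$ on $[t_0,t]$.

For a continuous path of finite $p$-variation, the last quantity is continuous in $t$ \cite[Proposition 5.8]{FV}. So $\zeta>t_0$ on $\{|Y_{t_0}|<1\}$, an event of positive probability. Put $s_i=t_0+i\tau$, and let $\nu$ be the number of $i\ge0$ with $s_i<\zeta$. Then
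\[
\{i<\nu\}\in\G_{s_i},\qquad\nu\le C/\tau,\qquad\E[\nu]\ge c/\tau.
\]

Shifting the index changes a sum of $\nu$ consecutive terms in $[0,1]$ by at most $1$. Hence the two bounds in \eqref{eq:low} give, for large $k$,
\begin{equation}\label{eq:sumlow}
\E\sum_{i<\nu}|D_{s_i}|\ge c\,a_k\Big(\E\sum_{i<\nu}\sin^2\lambda Z_{s_{i+1}}-1\Big)-o(a_k/\tau)\ge c'a_k/\tau.
\end{equation}

On the other hand, for $i<\nu$,
\[
Z_{s_{i+1}}-Z_{s_i}=(N_{s_{i+1}\wedge\zeta}-N_{s_i})+(A_{s_{i+1}\wedge\zeta}-A_{s_i})+(Z_{s_{i+1}}-Z_{s_{i+1}\wedge\zeta}).
\]
The first term has conditional mean zero. The third vanishes unless $i=\nu-1$, and it is bounded by $2$. The inequalities of Jensen and H\"older now give
\begin{equation}\label{eq:sumup}
\E\sum_{i<\nu}|D_{s_i}|\le\E\sum_{i<\nu}|A_{s_{i+1}\wedge\zeta}-A_{s_i}|+2\le\E[\nu^{1-1/p}]+2\le C\tau^{1/p-1}.
\end{equation}
Combining \eqref{eq:lac}, \eqref{eq:sumlow} and \eqref{eq:sumup} yields
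\[
\lambda_k^{-1-\beta-1/k}\le a_k\le C\lambda_k^{-2/p}\qquad\text{for all large }k.
\]
Since $\lambda_k\to\infty$, this forces $p\ge2/(1+\beta)$. Part (ii) follows for $n=2$.

\emph{Step 3: Higher dimensions and tails.} For $n>2$, take the Riemannian product with $\R^{n-2}$. Give the signal an independent static component in that factor, with a smooth density supported in the unit ball, and let the sensor ignore it. The curvature bounds are preserved. Barycenters in a product are computed factor by factor, so $Z$ is unchanged.

If $q\ge2$, the distances $L_k=C_12^k$ depend neither on the $\theta_k$ nor on the frequencies. The $\theta_k$ can therefore be fixed at the outset so that $\sum_k\theta_k\varphi(L_k+2)<\infty$. This proves (iii).\qed

\subsection{Derivation of the Filtering Equation}\label{app:filter}
\begin{proof}[Proof of Corollary~\ref{cor:filter}]
Solutions of It\^o and Stratonovich equations are semimartingales, so the negative statement follows from Theorem~\ref{thm:main}(ii).

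Let $\beta=1$, and keep the notation of Appendix~\ref{app:upper}. Letting $\delta\to0$ in \eqref{eq:hess1} gives $|\nabla^3\rho(z,x)|\le Cw(z)w(x)$. Hence $\partial\rho$, $\partial^2\rho$, $\partial^3\rho$ and $\LL\partial\rho$ are continuous and bounded by $Cw(x)$, locally uniformly in $z$.

The product of $w$ with a $1$-Lipschitz function bounded by $1$ lies in $3\mathcal B_1$. By \eqref{eq:law} and Kolmogorov's criterion in the bounded Lipschitz metric, the finite measures $w\pi_t$ have a weakly continuous version. The $\pi_t$-integrals of the four functions above, with or without a factor $\tilde h^j_t$, are therefore jointly continuous in $(t,z)$.

Cut-offs which are functions of $d(o,\cdot)/N$ have gradients and Hessians bounded uniformly in $N\ge1$. Dominated convergence thus extends \eqref{eq:KS} to $G_t(z)\triangleq\pi_t(\partial\rho(z,\cdot))$:
\[
dG_t(z)=\pi_t(\LL\partial\rho)\,dt+\sum_j\pi_t(\tilde h^j_t\,\partial\rho)\,dI^j_t.
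\]

For a spatially smooth field with $dG_t=U_t\,dt+\sum_jV_t^j\,dI^j_t$ and a continuous semimartingale $m$, the It\^o--Wentzell formula \cite[Theorem 3.3.1]{Kunita} states that
\[
d\big(G_t(m_t)\big)=U_t\,dt+\sum_jV^j_t\,dI^j_t+\partial G_t\,dm_t+\sum_j\partial V^j_t\,d\langle m,I^j\rangle_t+\tfrac12\partial^2G_t\big(d\langle m,m\rangle_t\big),
\]
with the fields evaluated at $m_t$. By Theorem~\ref{thm:main}(i), it applies to the present field after mollification in $z$. By the joint continuity just shown, every field in the formula converges locally uniformly when the mollification is removed. So the formula holds for $G$ itself.

Now $G_t(m_t)=0$. Since $m_t$ is a critical point of $F_t$, the matrix $\partial G_t(m_t)=H_t$ represents the Riemannian Hessian of $F_t$, and it is invertible. The martingale terms in the formula show that the martingale part of $m$ is $\sum_j\int\Sigma^j\,dI^j$. Hence
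\[
d\langle m,I^j\rangle_t=\Sigma^j_t\,dt,\qquad d\langle m,m\rangle_t=\sum_j\Sigma^j_t\otimes\Sigma^j_t\,dt.
\]
The finite variation terms then give \eqref{eq:filter}.
\end{proof}

\end{document}
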